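\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Cor}{Cor}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\wto}{\rightharpoonup}
\newcommand{\e}{\varepsilon}

\title{A corrected semi-implicit Arrow--Hurwicz scheme for constrained saddle point problems with unbounded operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We look for saddle points of $\la Au,p\ra+F(u)-G(p)$ under convex constraints, where $A$ is closed and possibly unbounded. The semi-implicit scheme of Phan and Galusinski has stepsizes independent of $A$, but its convergence theorem rests on a compatibility hypothesis which forces $A$ to be a multiple of an isometry. We remove this hypothesis. A corrected scheme, built from the same projections and linear solves and equal to theirs under their hypothesis, converges weakly in the graph space whenever a saddle point exists. An anchored version converges strongly. No Lagrange multiplier is needed for the constraint, and the stepsize region is enlarged to the exact one. We only require the projection to be locally bounded in the graph norm. This is automatic in the original setting and holds for obstacle constraints. Without it, no deterministic method based on projections converges on every problem.
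\end{abstract}

\noindent\textbf{Key words.} Saddle point, semi-implicit scheme, unbounded operator, obstacle problem.

\noindent\textbf{AMS subject classifications.} 49M29, 65K15, 47J25.

\section{Introduction}
Many variational problems combine an energy of the gradient with a pointwise constraint:
\[
\inf\Big\{\int_D[\varphi(\nabla u)+h(u)]\,dx:\ u\in H^1_0(D),\ \psi_1\le u\le\psi_2\Big\},
\]
with $\varphi,h$ convex. The obstacle problem is one example, and the design of thin torsion rods \cite{ABFL} with bounds on $u$ is another. Dualizing $\varphi$ leads to a saddle point problem for
\begin{equation}\label{L}
L(u,p)=\la Au,p\ra+F(u)-G(p),\qquad u\in C,\ p\in K,
\end{equation}
where $A=\nabla$ is unbounded on $L^2(D)$. The projection $\Pi_C$ in $L^2(D)$ is a truncation, whereas the projection in $H^1_0(D)$ is itself an obstacle problem.

The descent-ascent method of Arrow and Hurwicz \cite{AHU} was stabilized by Popov \cite{Popov} and by Chambolle and Pock \cite{CP}. Condat \cite{Condat} and V\~u \cite{Vu} added explicit steps for smooth terms. The stepsizes of these schemes are limited by $\|A\|$. To avoid this, Phan and Galusinski \cite{PG} proposed the semi-implicit process
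\begin{equation}\label{PG}
\begin{cases}
p_{n+1}=\Pi_K\big(p_n+\alpha(A\bar u_n-G'(p_n))\big)\\
u_{n+1}=\Pi_C\big(u_n-\beta(I+A^*A)^{-1}(A^*p_{n+1}+F'(u_n))\big)\\
\bar u_{n+1}=2u_{n+1}-u_n .
\end{cases}
\end{equation}
In their setting $A$ is closed and densely defined, $C\subset\dom A$, a saddle point exists, and $F',G'$ are Lipschitz with constants $L_f,L_g$. Their main theorem gives convergence when $\beta L_f<2$ and $\alpha\beta+\alpha L_g/2<1$, provided that
\begin{equation}\label{Ha}
\la A(u-\Pi_Ou),A\Pi_Ou\ra\ge0\quad\text{for all $u$ and all closed convex }O\ni0 .
\end{equation}
As we shall see, \eqref{Ha} holds only if $A^*A$ is a multiple of the identity. Without it, \eqref{PG} can stop at a wrong point, already for a sign constraint in $\RR^2$.

Related work follows two lines. The first changes the metric of the primal-dual method \cite{CCPV,JLLO,MCJH}. In particular, Jacobs, L\'eger, Li and Osher \cite{JLLO} obtain stepsizes independent of the grid. The projection on $C$ must then be available in the new metric. Liu, Xu and Yin \cite{LXY} replace preconditioned subproblems by a few inner iterations, in finite dimension. It is also known by now that the classical bound on the product of the stepsizes can be multiplied by $4/3$ \cite{HMXY,LY,MCJH,BUG}; see \cite{U} for other extrapolations.

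The second line keeps $\Pi_C$ and treats the bilinear term implicitly, by Douglas--Rachford splitting \cite{OV} or its three-operator extension \cite{DY}. These methods have a fixed point only if some saddle point $(\hat u,\hat p)$ satisfies
\begin{equation}\label{reg}
\hat p\in\dom A^*,\qquad -A^*\hat p-F'(\hat u)\in N_C(\hat u),
\end{equation}
where $N_C$ is the normal cone. For an obstacle, \eqref{reg} asks that the contact force belong to $L^2$, while it may be a singular measure. In the absence of a multiplier, Ryu, Liu and Yin \cite{RLY} obtain approximate feasibility and optimality in finite dimension, but not convergence of the iterates. We know of no scheme using $\Pi_C$ and linear solves whose iterates were proved to converge with neither \eqref{Ha} nor \eqref{reg}.

In this paper we give such a scheme. Section~\ref{sec2} introduces a correction of the projection. The main result, Theorem~\ref{main} in Section~\ref{sec3}, contains the theorem of \cite{PG}. It drops \eqref{Ha}, weakens $C\subset\dom A$, gives strong convergence after anchoring, and holds for all $\alpha,\beta>0$ with
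\begin{equation}\label{steps}
\beta L_f<2,\qquad \frac34\alpha\beta+\frac{\alpha L_g}{2}\le1 .
\end{equation}
Under \eqref{reg}, one projection on $C$ per iteration is enough (Theorem~\ref{one}). Section~\ref{sec4} shows that \eqref{steps} is exact, that Douglas--Rachford splitting diverges on a problem covered by Theorem~\ref{main}, and that our assumption on $\Pi_C$ cannot be dropped. Section~\ref{sec5} treats torsion rods with obstacles, and Section~\ref{sec6} concludes.

\section{Saddle point problem and corrected projection}\label{sec2}
Let $V,W$ be real Hilbert spaces and let $A:\dom A\subset V\to W$ be closed and densely defined. Then $H=\dom A$ is a Hilbert space for
\[
\la u,v\ra_H=\la u,v\ra+\la Au,Av\ra .
\]
By weak compactness,
\begin{equation}\label{weak}
\text{if $(v_k)$ is bounded in $H$ and $v_k\to v$ in $V$, then $v\in H$ and $v_k\wto v$ in $H$.}
\end{equation}
For $f\in V$ and $q\in W$, define $R(f,q)\in H$ by
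\[
\la R(f,q),y\ra_H=\la f,y\ra+\la q,Ay\ra\qquad\forall y\in H .
\]
This is the weak form of $(I+A^*A)^{-1}(A^*q+f)$. We write $Rf=R(f,0)$.

The sets $C\subset V$ and $K\subset W$ are closed and convex, and $C_H=C\cap H$. The functions $F:V\to\RR$ and $G:W\to\RR$ are convex, with Lipschitz gradients of constants $L_f,L_g\ge0$. We assume throughout that the set $\Sigma$ of saddle points of \eqref{L} in $C_H\times K$ is not empty. For $z'=(u,p)$ and $z=(y,q)$ in $H\times W$, put
\[
\Gamma(z';z)=\la F'(y),u-y\ra+\la q,A(u-y)\ra+\la G'(q)-Ay,p-q\ra .
\]
For $\hat z\in C_H\times K$ we have
\begin{equation}\label{minty}
\hat z\in\Sigma\iff\Gamma(z;\hat z)\ge0\ \ \forall z\in C_H\times K\iff\Gamma(\hat z;z)\le0\ \ \forall z\in C_H\times K .
\end{equation}
The first equivalence is the first order optimality condition. The second is Minty's lemma: use $\Gamma(z;\hat z)+\Gamma(\hat z;z)\le0$ in one direction, and test with $\hat z+t(z-\hat z)$, $t\downarrow0$, in the other. In particular $\Sigma$ is closed and convex in $H\times W$.

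We impose the following stability condition on the projection $\Pi_C$ of $V$:
\begin{equation}\tag{S}\label{S}
\begin{gathered}
\Pi_C(H)\subset H,\text{ and every point of $C_H$ has a neighborhood in $H$}\\
\text{on which $v\mapsto\|A\Pi_Cv\|$ is bounded.}
\end{gathered}
\end{equation}

\begin{proposition}\label{hyp}
\begin{itemize}
\item[(i)] If $C\subset\dom A$, and in particular if $A$ is bounded, then \eqref{S} holds.
\item[(ii)] If $\Pi_C(H)\subset H$ and the inequality in \eqref{Ha} holds on $H$ for the single set $O=C$, then \eqref{S} holds.
\item[(iii)] If \eqref{Ha} holds, then $H=V$ and $A^*A=s^2I$ for some $s\ge0$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) The sets $C_j=\{c\in C:\|Ac\|\le j\}$ cover $C$ and are closed in $V$ by \eqref{weak}. By Baire's theorem, some $C_j$ contains all points of $C$ within a distance $\rho>0$ of some $c_0\in C$. Given $c\in C$, let $t=\rho/(\rho+\|c-c_0\|)$. Then $c_0+t(c-c_0)\in C_j$, so that
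\[
\|A(c-c_0)\|\le2j\,(1+\|c-c_0\|/\rho).
\]
Since $\Pi_C$ is nonexpansive in $V$, \eqref{S} follows.

(ii) The inequality gives $\|A\Pi_Cv\|\le\|Av\|$.

(iii) Let $e,f\in H$ be orthogonal in $V$. Taking $O=\RR e$ and $u=e\pm f$ gives $\la Ae,Af\ra=0$. If also $\|e\|=\|f\|$, the same fact for $e+f$ and $e-f$ gives $\|Ae\|=\|Af\|$. Thus $\|Au\|/\|u\|$ is constant on every two-dimensional subspace of $H$, hence on $H$. A bounded, closed, densely defined operator is everywhere defined.
\end{proof}

The condition in (ii) is Ouhabaz's criterion \cite{Ouh} for the invariance of $C$ under $e^{-tA^*A}$.

In \eqref{PG} the gradient step is taken in $H$, but the projection is taken in $V$. We repair this mismatch with two sequences. The points $v^k$ approach $C_H$ from outside, by Haugazeau's half-space method \cite{Hau}. The points $b^k$ stay in $C_H$ and move along segments, as in Gilbert's method \cite{Gil}. The projections $\Pi_Cv^k$ may converge only weakly in $H$, and the threshold in step 3 is there to deal with this.

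\medskip\noindent\textbf{Correction.} Given $w\in H$ and $0<\eta\le1$, set $v^0=w$ and $b^0=\Pi_Cw$. For $k=0,1,\dots$:
\begin{enumerate}
\item If $\|b^k-w\|_H^2-\|v^k-w\|_H^2\le\eta^2$, stop and return $\Cor(w,\eta)=b^k$.
\item Put $c^k=\Pi_Cv^k$. Let $v^{k+1}$ minimize $\|y-w\|_H$ among all $y\in H$ with
\begin{equation}\label{half}
\la w-v^k,y-v^k\ra_H\le0,\qquad\la v^k-c^k,y-c^k\ra\le0 .
\end{equation}
\item If $\la b^k-w,b^k-c^k\ra_H\ge\eta^2/4$, let $b^{k+1}$ minimize $\|y-w\|_H$ on the segment $[b^k,c^k]$. Otherwise put $b^{k+1}=b^k$.
\end{enumerate}
The half-spaces \eqref{half} have normals $w-v^k$ and $R(v^k-c^k)$ in $H$. A pass therefore costs one projection, one linear solve and a few scalar products in $H$.

\begin{lemma}\label{cor}
Under \eqref{S}, the correction stops after finitely many passes. Its output $b$ lies in $C_H$ and satisfies
\begin{equation}\label{approx}
\la w-b,y-b\ra_H\le\eta\,(1+\|y-b\|_H)\qquad\forall y\in C_H .
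\end{equation}
\end{lemma}

\begin{proof}
By induction, $b^k\in C_H$ and every $y\in C_H$ satisfies \eqref{half}. Indeed, the second inequality characterizes $\Pi_Cv^k$. The first is trivial for $k=0$, and afterwards follows from the definition of $v^k$ as the projection of $w$ on a convex set containing $C_H$.

Suppose the loop stops with $b=b^k$ and $v=v^k$. Then
\[
\|b-v\|_H^2+2\la v-w,b-v\ra_H=\|b-w\|_H^2-\|v-w\|_H^2\le\eta^2,
\]
and both terms on the left are nonnegative. For $y\in C_H$ we get
\[
\la w-b,y-b\ra_H=\la w-v,y-v\ra_H+\la v-w,b-v\ra_H+\la v-b,y-b\ra_H\le\frac{\eta^2}2+\eta\|y-b\|_H ,
\]
which gives \eqref{approx}.

Suppose now that the loop never stops. Let $w^*$ be the projection of $w$ on $C_H$ in $H$. The first inequality of \eqref{half} gives
\[
\|v^k-w\|_H^2+\|v^{k+1}-v^k\|_H^2\le\|v^{k+1}-w\|_H^2\le\|w^*-w\|_H^2,
\]
so $v^{k+1}-v^k\to0$. The second gives $\|v^k-c^k\|^2\le\la v^k-c^k,v^k-v^{k+1}\ra$, so $v^k-c^k\to0$ in $V$. Every weak cluster point of $(v^k)$ in $H$ thus lies in $C_H$ and is no farther from $w$ than $w^*$. Hence $v^k\wto w^*$, and the convergence is strong in $H$ because $\|v^k-w\|_H\le\|w^*-w\|_H$. By \eqref{S} and \eqref{weak}, $(c^k)$ is bounded in $H$ and $c^k\wto w^*$ in $H$.

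The sequence $\|b^k-w\|_H$ is nonincreasing, so $\|b^k-c^k\|_H\le M$ for some $M\ge1$. Let $t=\eta^2/(4M^2)$. Whenever the test of step 3 succeeds,
\[
\|b^{k+1}-w\|_H^2\le\|b^k+t(c^k-b^k)-w\|_H^2\le\|b^k-w\|_H^2-t\eta^2/4 .
\]
This can happen only finitely often. So for large $k$ the test fails and $b^k$ equals a fixed $b$. In the limit, $\la b-w,b-w^*\ra_H\le\eta^2/4$. But the failure of step 1 gives
\[
2\la b-w,b-w^*\ra_H\ge\|b-w\|_H^2-\|w^*-w\|_H^2\ge\eta^2,
\]
a contradiction.
\end{proof}

\section{Corrected semi-implicit scheme}\label{sec3}
Take $z_0=(u_0,p_0)\in C_H\times K$, $\bar u_0=u_0$, and weights $\gamma_n\ge0$. We define $z_n=(u_n,p_n)$ by
\begin{equation}\label{alg}
\begin{cases}
p_{n+1}=\Pi_K\Big(\dfrac{p_n+\alpha(A\bar u_n-G'(p_n))+\gamma_np_0}{1+\gamma_n}\Big)\\[2mm]
w_n=\dfrac{u_n-\beta R(F'(u_n),p_{n+1})+\gamma_nu_0}{1+\gamma_n}\\[2mm]
u_{n+1}=\Cor\big(w_n,(n+1)^{-2}\big)\\[1mm]
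\bar u_{n+1}=2u_{n+1}-u_n .
\end{cases}
\end{equation}
Positive weights anchor the process at $z_0$, in the manner of Halpern \cite{Hal}. We equip $H\times W$ with the Hilbert norm $\|(u,p)\|_*^2=\beta^{-1}\|u\|_H^2+\alpha^{-1}\|p\|^2$.

\begin{remark}
Under \eqref{Ha}, the scalar products of $H$ and $V$ are proportional. The correction then returns $\Pi_Cw$ after at most one pass, and \eqref{alg} with $\gamma_n=0$ is exactly \eqref{PG}. The iterates also coincide if $\Pi_C(H)\subset H$ and \eqref{Ha} holds only for the sets $O=C-y$, $y\in C_H$, which is what the proof in \cite{PG} uses. Indeed, $\la w-\Pi_Cw,y-\Pi_Cw\ra_H\le0$ for all $y\in C_H$ in that case, so the test of step 3 never succeeds.
\end{remark}

Our main result is the following.

\begin{theorem}\label{main}
Let $A$ be closed and densely defined, and let $\Sigma\ne\emptyset$. Assume $C\subset\dom A$ or, more generally, \eqref{S}. Let $\alpha,\beta>0$ satisfy \eqref{steps}. Then \eqref{alg} is well defined, its iterates lie in $C_H\times K$, and:
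\begin{itemize}
\item[(i)] if $\gamma_n=0$, then $z_n$ converges weakly in $H\times W$ to a saddle point;
\item[(ii)] if $\gamma_n=1/(n+1)$, then $z_n$ converges strongly in $H\times W$ to the saddle point nearest to $z_0$ for $\|\cdot\|_*$.
\end{itemize}
\end{theorem}

The proof rests on an energy inequality valid for arbitrary sequences $(u_n)\subset H$ and $(p_n)\subset W$. Put $d_n=u_{n+1}-u_n$ and $e_n=p_{n+1}-p_n$, and define the residuals
\begin{align*}
\xi_{n+1}&=-d_n/\beta-R(F'(u_n),p_{n+1})&&(n\ge0),\\
\zeta_{n+1}&=-e_n/\alpha+A(u_n+d_{n-1})-G'(p_n)&&(n\ge1).
\end{align*}
For a test point $z=(y,q)\in H\times W$ and $n\ge1$, let $U_n=u_n-y$, $P_n=p_n-q$ and
\begin{align*}
E_n(z)&=\frac12\|z_n-z\|_*^2+\la Ad_{n-1},P_n\ra+\frac3{4\beta}\|Ad_{n-1}\|^2+\frac1{4\beta}\|d_{n-1}\|^2,\\
N_n(z)&=\|z_n-z\|_*^2+\frac1{2\beta}\|d_{n-1}\|_H^2,\\
\Xi_n(z)&=\la\xi_{n+1},U_{n+1}\ra_H+\la\zeta_{n+1},P_{n+1}\ra+\frac12\la\xi_{n+1}-\xi_n,d_n\ra_H,\\
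D_n&=\Big(\frac1{2\beta}-\frac{L_f}4\Big)\|d_n\|^2+\frac1{12\beta}\|A(d_n+d_{n-1})\|^2+\frac{3\beta}8\Big\|e_n-\frac2{3\beta}A(2d_{n-1}-d_n)\Big\|^2 .
\end{align*}
The last term of $\Xi_n$ compares two consecutive iterates. We borrow this device from the proofs of the $4/3$ bound in \cite{LY,BUG}.

\begin{lemma}\label{energy}
Assume \eqref{steps}. For all $z=(y,q)$ and $z'=(y',q')$ in $H\times W$ and all $n\ge1$,
\begin{gather}
E_{n+1}(z)+D_n+\Gamma(z_{n+1};z)+\Xi_n(z)\le E_n(z),\label{en}\\
N_n(z)/40\le E_n(z)\le3N_n(z),\label{coer}\\
E_n(z)-E_n(z')=\la z_n,z'-z\ra_*+\la Ad_{n-1},q'-q\ra+\tfrac12\|z\|_*^2-\tfrac12\|z'\|_*^2 .\label{diff}
\end{gather}
Moreover, if $(z_n)$ is bounded and $D_n\to0$ along a subsequence, then along this subsequence $Ad_{n-1}\wto0$ and
\begin{equation}\label{transfer}
(E_n-E_{n+1})(z)-(E_n-E_{n+1})(z')\to0 .
\end{equation}
\end{lemma}

\begin{proof}
We use the Baillon--Haddad inequality $\|F'(u)-F'(y)\|^2\le L_f\la F'(u)-F'(y),u-y\ra$, see \cite{BC}, and its analogue for $G$. It shows that $I-\beta F'$ is nonexpansive on $V$. With Young's inequality it also gives
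\[
\la F'(u_n)-F'(y),U_{n+1}\ra\ge-\frac{L_f}4\|d_n\|^2,\qquad
\la G'(p_n)-G'(q),P_{n+1}\ra\ge-\frac{L_g}4\|e_n\|^2 .
\]
Write $x=Ad_n$ and $x'=Ad_{n-1}$. By the definition of the residuals,
\begin{align*}
\la\xi_{n+1},U_{n+1}\ra_H&=\frac{\|U_n\|_H^2-\|U_{n+1}\|_H^2-\|d_n\|_H^2}{2\beta}-\la F'(u_n),U_{n+1}\ra-\la p_{n+1},AU_{n+1}\ra,\\
\la\zeta_{n+1},P_{n+1}\ra&=\frac{\|P_n\|^2-\|P_{n+1}\|^2-\|e_n\|^2}{2\alpha}-\la G'(p_n),P_{n+1}\ra+\la Au_{n+1}+x'-x,P_{n+1}\ra .
\end{align*}
We add these identities and use
\[
\la Au_{n+1},P_{n+1}\ra-\la p_{n+1},AU_{n+1}\ra=\la Ay,P_{n+1}\ra-\la q,AU_{n+1}\ra .
\]
Since \eqref{steps} gives $\frac1{2\alpha}-\frac{L_g}4\ge\frac{3\beta}8$, we obtain
\begin{equation}\label{first}
\begin{aligned}
&\la\xi_{n+1},U_{n+1}\ra_H+\la\zeta_{n+1},P_{n+1}\ra+\Gamma(z_{n+1};z)\\
&\qquad\le\frac12\|z_n-z\|_*^2-\frac12\|z_{n+1}-z\|_*^2+\la x',P_n\ra-\la x,P_{n+1}\ra\\
&\qquad\quad-\Big(\frac1{2\beta}-\frac{L_f}4\Big)\|d_n\|^2-\frac{\|x\|^2}{2\beta}+\la x',e_n\ra-\frac{3\beta}8\|e_n\|^2 .
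\end{aligned}
\end{equation}
Next, the vector $g=d_{n-1}-\beta(F'(u_n)-F'(u_{n-1}))$ satisfies $\|g\|\le\|d_{n-1}\|$. Hence
\begin{equation}\label{second}
\begin{aligned}
\la\xi_{n+1}-\xi_n,d_n\ra_H&=\frac1\beta\la g-d_n,d_n\ra+\frac1\beta\la x'-x,x\ra-\la e_n,x\ra\\
&\le\frac{\|d_{n-1}\|^2-\|d_n\|^2}{2\beta}+\frac1\beta\la x'-x,x\ra-\la e_n,x\ra .
\end{aligned}
\end{equation}
Adding half of \eqref{second} to \eqref{first} gives \eqref{en}, because
\begin{multline*}
-\frac{\|x\|^2}\beta+\frac{\la x,x'\ra}{2\beta}+\Big\la x'-\frac x2,e_n\Big\ra-\frac{3\beta}8\|e_n\|^2\\
=\frac3{4\beta}\big(\|x'\|^2-\|x\|^2\big)-\frac{\|x+x'\|^2}{12\beta}-\frac{3\beta}8\Big\|e_n-\frac2{3\beta}(2x'-x)\Big\|^2 .
\end{multline*}

As $\alpha\beta\le4/3$, we have $|\la x',P_n\ra|\le\frac{2\sqrt2}3\big(\frac1{2\alpha}\|P_n\|^2+\frac3{4\beta}\|x'\|^2\big)$. The sum of the three squares in $E_n$ lies between $N_n/2$ and $3N_n/2$, and \eqref{coer} follows. Identity \eqref{diff} is immediate.

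Finally, let $(z_n)$ be bounded and $D_n\to0$ along a subsequence. The first term of $D_n$ and \eqref{weak} give $d_n\wto0$ in $H$. The second term then gives $Ad_{n-1}\wto0$, and the third gives $e_n\wto0$. So \eqref{transfer} follows from \eqref{diff}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
By Proposition~\ref{hyp} and Lemma~\ref{cor}, the scheme is well defined and $z_n\in C_H\times K$.

\emph{Step 1: the basic inequality.} Fix $z=(y,q)\in C_H\times K$ and $n\ge1$. By \eqref{alg},
\[
\beta\xi_{n+1}=(1+\gamma_n)(w_n-u_{n+1})+\gamma_n(u_{n+1}-u_0),\qquad
\alpha\zeta_{n+1}-\gamma_n(p_{n+1}-p_0)\in N_K(p_{n+1}),
\]
and the first identity also holds for $n=0$. Apply \eqref{approx} to $u_{n+1}$ with the test points $y$ and $u_n$, and to $u_n$ with the test point $u_{n+1}$. Since $\gamma_n\le1$ and $|\gamma_n-\gamma_{n-1}|\le n^{-2}$, we get
\begin{align*}
\beta\la\xi_{n+1},U_{n+1}\ra_H&\ge\gamma_n\la u_{n+1}-u_0,U_{n+1}\ra_H-2n^{-2}(1+\|U_{n+1}\|_H),\\
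\alpha\la\zeta_{n+1},P_{n+1}\ra&\ge\gamma_n\la p_{n+1}-p_0,P_{n+1}\ra,\\
\beta\la\xi_{n+1}-\xi_n,d_n\ra_H&\ge\gamma_n\|d_n\|_H^2-n^{-2}\big(4+4\|d_n\|_H+\|u_n-u_0\|_H\|d_n\|_H\big).
\end{align*}
We have $u_n-u_0=U_{n+1}-d_n+y-u_0$. By \eqref{coer}, the error terms therefore contribute at most $\kappa n^{-2}(1+E_{n+1}(z))$ to $\Xi_n(z)$, where $\kappa$ depends on $z$ but not on $n$. With $s_n=\la z_0-z,z_{n+1}-z\ra_*$, inequality \eqref{en} becomes
\begin{equation}\label{basic}
E_{n+1}+D_n+\Gamma(z_{n+1};z)+\gamma_n(N_{n+1}-s_n)\le E_n+\kappa n^{-2}(1+E_{n+1}).
\end{equation}

\emph{Step 2: boundedness.} Take $z\in\Sigma$, so that $\Gamma(z_{n+1};z)\ge0$ by \eqref{minty}. Let $M=3\|z_0-z\|_*^2$. If $E_{n+1}\ge M$, then \eqref{coer} gives $s_n\le\|z_0-z\|_*N_{n+1}^{1/2}\le N_{n+1}$. Thus in all cases, for $n^2\ge2\kappa$,
\[
1+E_{n+1}\le(1-\kappa n^{-2})^{-1}\max\{1+M,\,1+E_n\}.
\]
The infinite product of these factors converges. Hence $(E_n)$ is bounded, and $(z_n)$ is bounded in $H\times W$.

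\emph{Step 3: cluster points.} Let $\hat z\in\Sigma$ and suppose that $\limsup(E_n-E_{n+1})(\hat z)\le0$ along a subsequence. Along it, \eqref{basic} at $\hat z$ gives $D_n\to0$. By \eqref{transfer} and \eqref{basic}, we then have $\limsup\Gamma(z_{n+1};z)\le0$ for every $z\in C_H\times K$. The function $\Gamma(\cdot\,;z)$ is affine and continuous, and $C_H\times K$ is weakly closed. By \eqref{minty}, every weak cluster point of $(z_{n+1})$ along the subsequence lies in $\Sigma$.

\emph{Step 4: proof of (i).} For each $\hat z\in\Sigma$, \eqref{basic} gives $0\le E_{n+1}(\hat z)\le E_n(\hat z)+O(n^{-2})$, so $E_n(\hat z)$ converges. Step 3 applies to the whole sequence. Thus $Ad_{n-1}\wto0$ and all weak cluster points lie in $\Sigma$. If $z,z'$ are two of them, \eqref{diff} shows that $\la z_n,z'-z\ra_*$ converges. Computing the limit along the two subsequences gives $\|z'-z\|_*^2=0$.

\emph{Step 5: proof of (ii).} We argue in the spirit of Maing\'e \cite{Mai}. Let $z$ be the projection of $z_0$ on $\Sigma$ for $\|\cdot\|_*$, and let $\e>0$. We claim that, for all large $n$,
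\begin{equation}\label{drop}
E_{n+1}\ge\e\quad\Longrightarrow\quad E_{n+1}\le E_n-\gamma_n\e/6 .
\end{equation}
Otherwise $E_{n+1}\ge\e$ and $E_n-E_{n+1}<\gamma_n\e/6$ along a subsequence. By Step 3, the weak cluster points of $(z_{n+1})$ along it lie in $\Sigma$. The choice of $z$ then gives $\limsup s_n\le0$ along it. But \eqref{basic} and \eqref{coer} yield
\[
E_n-E_{n+1}\ge\gamma_n\big(\e/3-s_n-O(1/n)\big),
\]
a contradiction. Since $\sum\gamma_n=\infty$, \eqref{drop} forces $E_n<\e$ for arbitrarily large $n$. It also shows that $E_n<\e$ implies $E_{n+1}<\e$ for large $n$. So $E_n\to0$, and $z_n\to z$ by \eqref{coer}.
\end{proof}

\begin{remark}
Anchoring cannot be omitted in (ii), even under \eqref{Ha}. For $A=0$, $F=\frac12\dist(\cdot,C')^2$ and $\beta=1$, the process \eqref{PG} reads $u_{n+1}=\Pi_C\Pi_{C'}u_n$. Hundal \cite{Hun} constructed intersecting closed convex sets for which such a sequence does not converge in norm. In infinite dimension, the convergence in \cite{PG} must therefore be understood as weak convergence.
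\end{remark}

Lemma~\ref{cor} gives no bound on the number of passes. When \eqref{reg} holds, the loop can be replaced by one warm-started multiplier update, an idea found in Loris and Verhoeven \cite{LV}. Fix a number $r$ at least equal to the norm of $R:V\to V$, for instance $r=1$. The operator $B=rI-R$ is self-adjoint and nonnegative on $V$. Set $m_0=0$, take $\gamma_n=0$, and replace the third line of \eqref{alg} by
\begin{equation}\label{mem}
c_{n+1}=\Pi_C(w_n+Bm_n),\qquad m_{n+1}=\frac{w_n+Bm_n-c_{n+1}}r,\qquad u_{n+1}=w_n-Rm_{n+1}.
\end{equation}
An iteration now costs one linear solve more than \eqref{PG}. The iterate $u_n$ need not lie in $C$.

\begin{theorem}\label{one}
Assume \eqref{steps}, and assume that some saddle point satisfies \eqref{reg}, as is always the case for bounded $A$. Then, with or without \eqref{S}, the iterates $z_n$ of the variant \eqref{mem} converge weakly in $H\times W$ to a saddle point.
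\end{theorem}

\begin{proof}
On $H\times W\times V$, let $\mathcal T(y,q,m)$ be the set of all vectors
\[
\mathbf t=\big(R(F'(y)+m/\beta,q),\ G'(q)-Ay+\nu,\ (c-y)/\beta\big),\qquad\nu\in N_K(q),\quad c\in N_C^{-1}(m).
\]
This operator is the sum of a continuous, everywhere defined monotone map and the subdifferential of a proper closed convex function. It is therefore maximal monotone \cite[Corollary 25.5]{BC}. Its zeros are the saddle points satisfying \eqref{reg}, completed by $m=-\beta(A^*q+F'(y))$.

Put $\mu_n=m_{n+1}-m_n$ and $|m|_B^2=\la Bm,m\ra$. The scheme gives
\[
\beta\xi_{n+1}=Rm_{n+1},\quad u_{n+1}=c_{n+1}+B\mu_n,\quad m_{n+1}\in N_C(c_{n+1}),\quad\zeta_{n+1}\in N_K(p_{n+1}).
\]
Let $\mathbf x=(z,m)$, $\mathbf t\in\mathcal T\mathbf x$ and $\mathbf x_n=(z_n,m_n)$. By monotonicity of the normal cones, for $n\ge1$,
\begin{align*}
&\Gamma(z_{n+1};z)+\Xi_n(z)-\la\mathbf t,\mathbf x_{n+1}-\mathbf x\ra\\
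&\qquad=\frac1\beta\la m_{n+1}-m,u_{n+1}-c\ra+\la\zeta_{n+1}-\nu,P_{n+1}\ra+\frac1{2\beta}\la\mu_n,d_n\ra\\
&\qquad\ge\frac1\beta\la m_{n+1}-m,B\mu_n\ra+\frac1{2\beta}\la\mu_n,B(\mu_n-\mu_{n-1})\ra .
\end{align*}
With $\mathcal E_n(\mathbf x)=E_n(z)+\frac1{2\beta}|m_n-m|_B^2+\frac1{4\beta}|\mu_{n-1}|_B^2$, inequality \eqref{en} yields
\begin{equation}\label{en2}
\mathcal E_{n+1}(\mathbf x)+D_n+\frac1{2\beta}|\mu_n|_B^2+\la\mathbf t,\mathbf x_{n+1}-\mathbf x\ra\le\mathcal E_n(\mathbf x).
\end{equation}
At any zero $\mathbf x$ of $\mathcal T$ we may take $\mathbf t=0$. Then $\mathcal E_n(\mathbf x)$ converges, $(z_n)$ and $(Bm_n)$ are bounded, $D_n\to0$ and $B\mu_n\to0$. The sequence $rm_n=Bm_n+w_{n-1}-u_n$ is bounded too.

By \eqref{transfer} and $B\mu_n\to0$, we have $(\mathcal E_n-\mathcal E_{n+1})(\mathbf x)\to0$ for every $\mathbf x$. So by \eqref{en2}, each weak cluster point $\mathbf x_*$ of $(\mathbf x_n)$ satisfies $\la\mathbf t,\mathbf x_*-\mathbf x\ra\le0$ on the graph of $\mathcal T$. By maximality it is a zero. For two cluster points $(z,m)$ and $(z',m')$, the argument of Step 4 gives $\|z-z'\|_*^2+\beta^{-1}|m-m'|_B^2=0$, hence $z=z'$.
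\end{proof}

\section{Optimality of the assumptions}\label{sec4}
We first check that some correction of \eqref{PG} is needed. Take $V=\RR^2$, $W=\RR$, the difference operator $A(a,b)=a-b$, $C=\RR_+^2$, $K=\{0\}$, $G=0$ and $F(u)=\frac12\|u-(-1,1)\|^2$. The solution is $\hat u=(0,1)$. At $u=(0,\frac12)$,
\[
(I+A^*A)^{-1}F'(u)=\frac13\begin{pmatrix}2&1\\1&2\end{pmatrix}\begin{pmatrix}1\\-1/2\end{pmatrix}=\begin{pmatrix}1/2\\0\end{pmatrix}.
\]
So this wrong point is stationary for \eqref{PG}, whatever the stepsizes.

\begin{proposition}
Let $L_f,L_g\ge0$ and $\alpha,\beta>0$ violate \eqref{steps}. There are a problem with $V=W=C=K=\RR$ and a starting point for which \eqref{alg} with $\gamma_n=0$ does not converge. The same holds for the variant \eqref{mem}.
\end{proposition}

\begin{proof}
Take $Au=su$, $F(u)=L_fu^2/2$ and $G(p)=L_gp^2/2$. Both schemes reduce to \eqref{PG}. If $\beta L_f\ge2$, choose $s=0$ and $u_0=1$, so that $u_n=(1-\beta L_f)^n$.

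Otherwise $3\alpha\beta+2\alpha L_g>4$. With $\beta'=\beta/(1+s^2)$, the linear map $(u_n,p_{n+1})\mapsto(u_{n+1},p_{n+2})$ has characteristic polynomial
\[
\chi(t)=(t-1+\beta'L_f)(t-1+\alpha L_g)+\alpha\beta's^2(2t-1).
\]
As $s\to\infty$, $\chi(-1)\to4-2\alpha L_g-3\alpha\beta<0$. So there is an eigenvalue below $-1$ for large $s$. If $\alpha L_g\ne1$, the pair $(u_0,p_1)$ can be chosen freely. If $\alpha L_g=1$, it can be $(1,\alpha s)$. Its image $(u_1,\alpha s(2u_1-1))$ is not parallel to it, because $u_1<1$. In both cases the orbits span $\RR^2$, so one of them is unbounded.
\end{proof}

Next we show that Theorem~\ref{main} covers problems on which the splitting of \cite{OV,DY} fails. Let $\mathcal A(u,p)=(A^*p,-Au)$. For $F=G=0$ and a stepsize $\sigma>0$, this splitting reads
\begin{equation}\label{DR}
x_n=\Pi_{C\times K}\omega_n,\qquad\omega_{n+1}=T\omega_n:=\omega_n-x_n+(I+\sigma\mathcal A)^{-1}(2x_n-\omega_n).
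\end{equation}

\begin{proposition}
There is a problem with $F=G=0$, $C\subset\dom A$ and $\Sigma\ne\emptyset$ for which the sequence $(x_n)$ in \eqref{DR} is unbounded, for every $\sigma>0$ and every $\omega_0$.
\end{proposition}

\begin{proof}
Let $V=W=\ell^2$ and $(Au)_k=ku_k$ for $k\ge1$. Put $b_k=k^{-7/4}$ for $k\ge1$, $\hat p_k=k^{-3/4}$ for $k\ge2$, and $\hat p_1=-\sum_{k\ge2}k^{-3/2}$. Take $C=\RR b$ and $K=\{\hat p\}$. Then $b\in\dom A$ and $\la Ab,\hat p\ra=0$, so $\Sigma=C\times K$.

The map $T$ is affine and nonexpansive. We may therefore assume $\omega_0=0$, and $\|\omega_n\|=O(n)$. For $0<t<1$, let $\omega$ and $x=(sb,\hat p)$ be the means of $(\omega_n)$ and $(x_n)$ with weights $t(1-t)^n$. Then $x=\Pi_{C\times K}\omega$ and $\omega=(1-t)T\omega$. With $y=(y^u,y^p)=(I+\sigma\mathcal A)^{-1}(2x-\omega)$ and $\tau=t\sigma$, this gives
\[
t\omega=(1-t)(y-x),\qquad(I+\tau\mathcal A)y=(1+t)x .
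\]
The first equation, tested with $(b,0)$, gives $s\|b\|^2=(1-t)\la y^u,b\ra$. The second gives $y^u_k=(1+t)(sb_k-\tau k\hat p_k)/(1+\tau^2k^2)$. Since $\sum_kkb_k\hat p_k=0$, we obtain
\[
s\sum_kb_k^2\,\frac{t^2+\tau^2k^2}{1+\tau^2k^2}=(1-t^2)\,\tau\sum_kkb_k\hat p_k\,\frac{\tau^2k^2}{1+\tau^2k^2}.
\]
The sum on the left is positive and at most $t^2(\|b\|^2+\sigma^2\|Ab\|^2)$. For small $\tau$, the sum on the right is at least $\frac12\sum_{k\ge1/\tau}k^{-3/2}-|\hat p_1|\tau^2\ge\frac12\sqrt\tau$. Hence $s\to\infty$ as $t\to0$, and $(x_n)$ cannot be bounded.
\end{proof}

It remains to discuss \eqref{S}. Its first part, $\Pi_C(H)\subset H$, is what allows $A$ to be applied to projected points. We show that this part alone is not enough for any scheme. By a \emph{method} we mean an arbitrary deterministic rule which, at step $n\ge1$, produces a query $x_n\in V$ and an approximation $u_n\in V$ from the answers $\Pi_Cx_1,\dots,\Pi_Cx_{n-1}$. It may use full knowledge of $A,K,F,G$. The proof builds a resisting oracle in the sense of \cite{NY}.

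\begin{theorem}\label{imp}
Let $V$ be separable and $A$ unbounded. Fix $\hat p\in W\setminus\dom A^*$, $K=\{\hat p\}$ and $F=G=0$. For every method there is a bounded closed convex set $C$, with $\Pi_C(H)\subset H$ and $\Sigma\ne\emptyset$, such that $(u_n)$ does not converge weakly in $V$ to the first component of a saddle point.
\end{theorem}

\begin{proof}
Saddle points correspond to minimizers on $C_H$ of $\ell(u)=\la Au,\hat p\ra$. This linear form is not continuous for the norm of $V$, so $Y=\{y\in H:\ell(y)=1\}$ is dense in $V$. Let $\mathbb B$ be the closed unit ball of $V$, and let $(f_n)$ be dense in its unit sphere.

Choose independent $a_0,a_1\in H$ with $\ell(a_i)=-1$, and $\phi\in V$ with $\la\phi,a_i\ra=(-1)^i$. Put $a_{j+2}=a_j$, $t_j=1+2^{-j}$ and
\[
T_j=\conv\{0,\ t_ja_j,\ t_{j+1}a_{j+1}\}.
\]
These triangles decrease to $T_\infty=\conv\{0,a_0,a_1\}$. For finite $j$, the only minimizer of $\ell$ on $T_j$ is $t_ja_j$.

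\emph{Step 1: the answers.} We construct integers $j_n$, vectors $h_n\in H$, radii $\rho_n>0$ and increasing finite sets $Y_n\subset Y$. We write
\[
\Delta_n=h_n+T_{j_n},\qquad O_n=\Delta_n+\rho_n\mathbb B,\qquad Q_n=\conv(Y_n\cup\Delta_n).
\]
Start with $j_0=0$, $h_0=0$, $Y_0=\emptyset$ and $\rho_0(\|\phi\|+\|\hat p\|)\le1/4$. When the method has produced $x_n$ and $u_n$, proceed as follows.

(a) Put $j_n=j_{n-1}+1$ if $(-1)^{j_{n-1}}\la\phi,u_n\ra>1/2$, and $j_n=j_{n-1}$ otherwise.

(b) Choose $h_n$ outside the span of $Y_{n-1}\cup\{x_n,a_0,a_1\}$, with $\|h_n-h_{n-1}\|_H\le\rho_{n-1}/2$. Then either $x_n\in\conv Y_{n-1}$, or $x_n$ is at positive distance from $\conv(Y_{n-1}\cup\Delta_n)$. Choose $0<\sigma_n\le\rho_{n-1}/2$, smaller than this distance in the second case.

(c) Form $Y_n$ by adding to $Y_{n-1}$ finitely many points of $Y\cap(\Delta_n+\sigma_n\mathbb B)$, and answer with the projection $c_n$ of $x_n$ on $\conv Y_n$. We require that
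\begin{gather}
\dist(y+\sigma_nf_n,\conv Y_n)\le\sigma_n/n\qquad\forall y\in\Delta_n,\label{c1}\\
c_n=x_n\quad\text{or}\quad\max_{y\in\Delta_n}\la x_n-c_n,y-c_n\ra<0 .\label{c2}
\end{gather}
To achieve this, add a long initial segment of a sequence in $Y\cap(\Delta_n+\sigma_n\mathbb B)$ which is dense in $\Delta_n+\sigma_n\mathbb B$. Condition \eqref{c1} need only be checked at the three vertices, so it eventually holds. In the first case of (b), $c_n=x_n$. In the second, as the segment grows, $c_n$ tends to the projection $c'$ of $x_n$ on the closed convex hull of $Y_{n-1}\cup(\Delta_n+\sigma_n\mathbb B)$. Here $c'\ne x_n$, and $\la x_n-c',y-c'\ra\le-\sigma_n\|x_n-c'\|$ on $\Delta_n$. So \eqref{c2} eventually holds.

(d) Choose $0<\rho_n\le\sigma_n/n$ so small that $\la x_n-c_n,y-c_n\ra\le0$ for $y\in O_n$, and
\begin{equation}\label{c3}
|\ell(v)|\le1/n\quad\text{whenever}\quad\|v\|\le\rho_n,\quad\|v\|_H\le n+\max_{Q_n}\|\cdot\|_H .
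\end{equation}
This is possible by \eqref{c2} and \eqref{weak}.

\emph{Step 2: the set $C$.} We have $O_n\subset\Delta_n+\sigma_n\mathbb B\subset O_{n-1}$ and $\rho_n\le\rho_{n-1}/2$. Thus $h_n\to h$ in $H$, with $\|h-h_n\|_H\le\rho_n$. Let $j=\lim j_n\le\infty$ and $\Delta=h+T_j$. Then $\Delta\subset O_n$ for all $n$, and $\Delta_n\to\Delta$ for the Hausdorff distance of $H$. Let $C$ be the closed convex hull in $V$ of $\Delta\cup\bigcup_nY_n$. The points added after step $n$ lie in $O_n$, and $\conv(Y_n\cup O_n)$ is weakly compact. Hence
\begin{equation}\label{incl}
C\subset\conv(Y_n\cup O_n)\subset Q_n+\rho_n\mathbb B .
\end{equation}
By (c) and (d), $\Pi_Cx_n=c_n$. So the method, run on $C$, produces exactly the sequence $(u_n)$ above.

\emph{Step 3: $\Pi_C(H)\subset H$.} It suffices to treat $x\notin C$. Let $c=\Pi_Cx$, $g=x-c\ne0$ and $m=\la g,c\ra=\max_C\la g,\cdot\ra$. Pick $n$ with $\la g,f_n\ra>2\|g\|/n$. For $y\in\Delta$, the point $y+\sigma_nf_n$ is within $2\sigma_n/n$ of $C$, by \eqref{c1} and $\Delta\subset O_n$. Hence $\max_\Delta\la g,\cdot\ra<m$, and so $\sup_{O_N}\la g,\cdot\ra<m$ for some $N$. By \eqref{incl}, $c$ is a convex combination of a point of $\conv Y_N\subset C$ and a point of $O_N$. The latter must have weight zero. Thus $c\in\conv Y_N\subset H$.

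\emph{Step 4: the solutions.} Let $y\in C_H$. By \eqref{incl} and \eqref{c3}, there are $y_n\in Q_n$ with $y_n\to y$ in $V$ and $\ell(y_n)\to\ell(y)$. Write $y_n=\theta_ny_n'+(1-\theta_n)y_n''$ with $\theta_n\in[0,1]$, $y_n'\in\conv Y_n$ and $y_n''\in\Delta_n$. Along a subsequence, $\theta_n\to\theta$ and $y_n''\to y''\in\Delta$ in $H$. Therefore
\[
\ell(y)=\theta+(1-\theta)\ell(y'').
\]
Since $\min_\Delta\ell\le-3/4$, we get $\ell(y)\ge\min_\Delta\ell$. Equality forces $\theta=0$, and then $y=y''\in\Delta$ because $(y_n')$ is bounded in $V$. So the minimizers of $\ell$ on $C_H$ are its minimizers on $\Delta$. In particular $\Sigma\ne\emptyset$.

If $j=\infty$, then by (a) each of the inequalities $\la\phi,u_n\ra>1/2$ and $\la\phi,u_n\ra<-1/2$ holds infinitely often, and $(u_n)$ has no weak limit. If $j<\infty$, the only minimizer is $\hat u=h+t_ja_j$, and $(-1)^j\la\phi,\hat u\ra\ge3/4$. But (a) gives $(-1)^j\la\phi,u_n\ra\le1/2$ for all large $n$.
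\end{proof}

\section{Application to thin torsion rods with obstacles}\label{sec5}
Let $D\subset\RR^2$ be a bounded Lipschitz domain. Take $V=L^2(D)$, $W=K=L^2(D;\RR^2)$ and $A=\nabla$ with domain $H=H^1_0(D)$. The regularized torsion problem of \cite{ABFL,PG} corresponds to
\[
F(u)=-\lambda\int_Du,\qquad G(p)=\int_D\varphi_\e^*(p).
\]
Here $0<\e<2$, and $\varphi_\e^*$ is the smoothing of $\frac12(|p|^2-1)_+$ used in \cite{PG}. It satisfies $\varphi_\e^*(p)=\frac12|p|^2+O(1)$, and $L_f=0$, $L_g=(2+\e)/(2\e)$. We add the constraint
\[
C=\{u\in L^2(D):\psi_1\le u\le\psi_2\},
\]
where $\psi_1\le\psi_2$ belong to $H^1(D)$ and $\psi_1\le0\le\psi_2$ on $\partial D$. Either obstacle may be omitted.

The functional $G^*(\nabla u)+F(u)$ is convex, continuous and coercive on $H$, so it has a minimizer $\hat u$ on $C_H$. The sum and chain rules for subdifferentials \cite{BC} give $\hat p\in\partial G^*(\nabla\hat u)$ such that $(\hat u,\hat p)\in\Sigma$. The projection $\Pi_Cv=\min\{\max\{v,\psi_1\},\psi_2\}$ maps $H^1_0(D)$ into itself, and
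\[
|\nabla\Pi_Cv|\le\max\{|\nabla v|,|\nabla\psi_1|,|\nabla\psi_2|\}\quad\text{a.e.}
\]
Thus \eqref{S} holds, although \eqref{Ha} fails. Theorem~\ref{main} applies whenever
\[
\frac34\alpha\beta+\frac{\alpha(2+\e)}{4\e}\le1 .
\]
The scheme uses truncations and Dirichlet problems for $I-\Delta$, and all its iterates respect the obstacles. With anchoring, $u_n$ converges strongly in $H^1_0(D)$ and $p_n$ converges strongly in $L^2(D;\RR^2)$. After discretization $A$ is bounded, so Theorem~\ref{one} applies with the same stepsizes on every grid.

Condition \eqref{reg} already fails for very simple obstacles. On $D=(-1,1)$, take $F=0$, $G=\frac12\|\cdot\|^2$ and $C=\{u\ge1-|x|\}$. The only saddle point is $\hat u=1-|x|$, $\hat p=-\operatorname{sign}x$. Its contact force is a Dirac mass, and $\hat p\notin\dom A^*=H^1(D)$. Theorem~\ref{main} still applies.

\section{Conclusion}\label{sec6}
Once its projection step is corrected, the semi-implicit Arrow--Hurwicz scheme converges for every closed densely defined operator under the remaining assumptions of \cite{PG}, and also for obstacle constraints. It needs no multiplier, its stepsize region is exactly \eqref{steps}, and anchoring gives convergence in the graph norm. By Theorem~\ref{imp}, the local boundedness in \eqref{S} cannot be omitted for any deterministic method. When a multiplier exists, the correction costs one extra linear solve per iteration. In general we prove that the correction loop is finite, but we give no bound on its length and have not tested it numerically.

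\end{document}
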